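\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\nn}{\boldsymbol{\nu}}
\DeclareMathOperator{\diam}{diam}

\title{Competitive Navigation in Partially Familiar Environments\\ Using Semantic Perception}
\author{Claude}
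\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper bounds the distance a robot must travel to reach a goal in a partially familiar environment. Such an environment contains $N$ familiar polyhedral obstacles, which may overlap and are recognized in full once any part is sensed, and unknown convex obstacles, each separated from all others. In the plane, Vasilopoulos et al.\ proved asymptotic convergence from almost every start, under a curvature condition and with no bound on path length. We give a hybrid controller with a larger discrete state that, under exact sensing, safely reaches the goal in finite time from every start connected to it, in any dimension $n\ge2$ and with no curvature condition. Its path is at most $\kappa(2N+1)$ times the shortest one, where $\kappa$ depends only on the shapes of the unknown obstacles. Our central result is that the plane allows a smaller constant. Without unknown obstacles, the best deterministic worst-case ratio over all catalogues lies between $N$ and $(3/2+o(1))N$ in the plane, and between $2N-1$ and $2N+1$ in every higher dimension. The planar leading constant tends to $1$ as the shortest path is restricted to be nearly straight. The planar upper bounds extend to unknown obstacles, at the cost of the factor $\kappa$ and an additive term, and, given a positive safety margin, to differential drive robots with bounded inputs.
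\end{abstract}

\section{Introduction}

This paper measures how much travel a robot can save by recognizing objects. A semantic sensor reports the entire shape of an obstacle after seeing only part of it. We show that this makes the ratio of the robot's path length to the shortest path length, called the \emph{competitive ratio}, independent of the geometry of the recognized objects. Only their number matters. In the plane, the topology of the freespace further limits how many of them can force a long retreat.

\subsection{Motivation and Prior Work}

\subsubsection{Reactive and Hybrid Navigation}

Our starting point is the work of Vasilopoulos, Pavlakos, Schmeckpeper, Daniilidis and Koditschek \cite{V}, continued in \cite{V2}. They deform recognized polygons into disks and pull back the controller of Arslan and Koditschek \cite{AK}. Their main results \cite[Theorems 3 and 4]{V} state that the resulting hybrid system is safe and converges asymptotically from almost every initial condition, for fully actuated and differential drive robots in the plane. The unknown obstacles must be separated and sufficiently curved, and the saddles of the field must avoid the polygon vertices. No bound on path length is given, and higher dimensions are left open.

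Hybrid feedback can achieve global convergence with range sensing alone, among non-convex planar obstacles \cite{S1} and among convex obstacles in any dimension \cite{S2}. However, no controller that uses only a range sensor can have a competitive ratio bounded in terms of the number of non-convex obstacles (see Section~\ref{sec:lower}).

\subsubsection{Navigation with Length Guarantees}

The Bug algorithms \cite{LS} bound travel by the perimeters of the obstacles. CBUG \cite{GR} bounds it by a quadratic function of the shortest path length, measured in robot diameters. Competitive ratios among rectangles and other convex obstacles are studied in \cite{PY,BRS,KP}. These results either restrict the shapes or depend on the size of the scene.

\subsubsection{The Canadian Traveller Problem}

The work closest to ours concerns a known graph in which $k$ edges turn out to be blocked \cite{PY}. Westphal \cite{W} showed that returning to the start after every blockage gives the ratio $2k+1$, and that no deterministic strategy does better, even on planar graphs. Berg\'e and Sala\"un \cite{BS} obtain $\sqrt2\,k+O(1)$ on graphs whose minimal source--target cuts have bounded size, by trying short detours on the way back. Smaller ratios are known for unit-weight outerplanar graphs \cite{B} and solid grids \cite{G}. In our problem no graph is given, one obstacle can close many passages and create new ones, and there is no bound on the cuts.

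\subsection{Summary of Contributions}

We keep the obstacle classes and the idealized sensor of \cite{V} and strengthen its navigation guarantee in three ways.

First, under the separation assumption alone, we obtain safe arrival in finite time from every start connected to the goal, in any dimension $n\geq2$. The competitive ratio is at most $\kappa(2k+1)$, where $k\le N$ counts the familiar obstacles that actually stop the robot. The factor $\kappa$ is $1$ if there are no unknown obstacles and $\pi/2$ if they are balls. This part adapts Westphal's strategy \cite{W}. Unknown obstacles are passed in the manner of Bug2 \cite{LS}, within planar sections as in \cite{S2}.

Second, and this is the main contribution, we reduce the leading constant in the plane from $2$ to $3/2+\varepsilon$, and to $1+\varepsilon$ when the shortest path is sufficiently close to straight. Unknown obstacles add the factor $\kappa$ and a term proportional to their diameter. The idea of trying short detours while retreating comes from \cite{BS}. The new ingredients are short sideways probes that locate the walls of the current passage, and a counting lemma that charges two obstacles for each passage the robot closes.

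Third, we prove lower bounds of $N$ for deterministic controllers in the plane, and of $2N-1$ in higher dimensions even for randomized controllers. Both hold with nearly straight shortest paths, for catalogues that depend on $N$. Linear growth in $N$ is therefore optimal, and the plane is strictly easier than space.

These guarantees have a price. Our controller stores a stack of waypoints in addition to the semantic map, and it does not supply one vector field on the whole freespace as \cite{V} does. The additive constants in the planar bounds are large, so those bounds improve on $2k+1$ only for large $k$. We do not close the gap between $1$ and $3/2$ for general planar environments.

\subsection{Organization of the Paper}

Section~\ref{sec:problem} sets out the model. Section~\ref{sec:rep} introduces the objects used for planning, and Section~\ref{sec:planner} presents and analyzes the planner. Section~\ref{sec:control} turns it into a hybrid controller and states the main results, Theorems~\ref{thm:main} and~\ref{thm:drive}. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:conclusion} concludes. The proofs are collected in the Appendix.

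\section{Problem Formulation}\label{sec:problem}

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
$\F_e$, $\F$ & Enclosing freespace and freespace\\
$P_1,\dots,P_N$; $C_1,\dots,C_M$ & Dilated familiar obstacles; dilated unknown obstacles\\
$D$, $L$ & Euclidean and shortest path distance from $\x_0$ to $\x_d$\\
$T$ & Length of the robot's path\\
$\kappa$, $\Delta$ & Largest detour factor and diameter of an unknown obstacle\\
$\F^\I$, $d_\I$ & Mapped space and its path metric, Section~\ref{sec:rep}\\
$k$ & Number of discoveries, Section~\ref{sec:rep}\\
\bottomrule
\end{tabular}
\caption{Principal notation.}
\end{table}

A ball-shaped robot of radius $r>0$ moves in $\R^n$, $n\ge2$, from $\x_0$ to a goal $\x_d\neq\x_0$. It knows its position and the goal. We fix a safety margin $\eta\ge0$, put $\rho:=r+\eta$, and treat the robot as a point among dilated obstacles.

The \emph{enclosing freespace} $\F_e$ is a known compact convex polytope of placements at distance at least $\rho$ from the outer wall. We write $P_0:=\R^n\setminus\F_e$. Each \emph{familiar obstacle} $P_i$, $1\le i\le N$, is connected and is the interior of a finite union of convex polytopes. As in \cite{V}, it is a conservative polyhedral model that contains the open $\rho$-neighborhood of a catalogued object. The $P_i$ may have any topology, and may overlap each other and $P_0$. Each \emph{unknown obstacle} $C_j$, $1\le j\le M$, is the open $\rho$-neighborhood of a compact convex set. The freespace is the closed set
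\[
\F:=\F_e\setminus\Big(\bigcup_{i=1}^NP_i\cup\bigcup_{j=1}^MC_j\Big).
\]
Every placement in $\F$, including its boundary, has physical clearance at least $\eta$.

\begin{assumption}\label{as:sep}
Each $C_j$ has positive distance from the other unknown obstacles and from $P_0,\dots,P_N$.
\end{assumption}

\begin{assumption}\label{as:path}
Some path of finite length joins $\x_0$ to $\x_d$ in $\F$.
\end{assumption}

These correspond to Assumptions 1--3 of \cite{V}. We use neither its curvature condition nor its Assumption~4. Let $L$ be the length of a shortest path from $\x_0$ to $\x_d$ in $\F$, and let $D:=\|\x_0-\x_d\|$.

The sensor has range $R>0$, measured to the dilated obstacles. It reports the whole set $P_i$ as soon as any point of $P_i$ is in range. Of an unknown obstacle it reports only the part in range. The robot does not know $N$, $M$ or $L$. The problem is to steer $\dot\x=\uu$, $\|\uu\|\le u_{\max}$, to $\x_d$ within $\F$, along a path whose length $T$ is a small multiple of $L$.

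The boundary of an unknown obstacle $C$ is $C^1$, and its outward unit normal $\nn$ is $(1/\rho)$-Lipschitz. The following quantity measures the cost of going around $C$.

\begin{definition}\label{def:kappa}
Let $\p\in\partial C$ and let $\e$ be a unit vector with $\e\cdot\nn(\p)<0$. The ray from $\p$ along $\e$ leaves $C$ at a point $\q$. Let $\f\perp\e$ be a unit vector with $\nn(\p)\in\operatorname{span}(\e,\f)$ and $\f\cdot\nn(\p)\ge0$. The half-plane $\p+\R\e+\R_{\ge0}\f$ meets $\partial C$ in an arc from $\p$ to $\q$. The \emph{detour factor} $\kappa(C)$ is the supremum, over all these choices, of the length of the arc divided by $\|\p-\q\|$.
\end{definition}

Put $\kappa:=\max_j\kappa(C_j)$ and $\Delta:=\max_j\diam C_j$. If $M=0$, put $\kappa:=1$ and $\Delta:=0$.

\begin{lemma}\label{lem:kappa}
Every unknown obstacle satisfies $\kappa(C)\le2\pi\diam(C)/\rho$. A ball has $\kappa(C)=\pi/2$. If $n=2$ and, for every $\y\notin\overline C$, the distance to $\y$ has exactly two critical points on $\partial C$, then $\kappa(C)\le\pi+1$.
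\end{lemma}
\begin{proof}See Appendix~\ref{app:problem}.\end{proof}

The last hypothesis is a goal-independent form of the roundness required in \cite{AK,V}.

\section{Navigational Representation of the Environment}\label{sec:rep}

The planner directs a \emph{nominal robot} that passes freely through unknown obstacles. Section~\ref{sec:control} shows how the physical robot follows it.

\subsection{Mapped Space}

For $\I\subseteq\{1,\dots,N\}$, the \emph{mapped space} is $\F^\I:=\F_e\setminus\bigcup_{i\in\I}P_i$, and $d_\I$ is its shortest path metric. We write $\F^*$ when $\I$ contains every index. The metric $d_\I$ is nondecreasing in $\I$, and
\[
D\le d_\I(\x_0,\x_d)\le L .
\]
The set $\F^\I$ is a finite union of convex polytopes, and a shortest path meets each of them in at most one segment. Shortest paths are therefore polygonal, and their corners lie on $\partial\F^\I$. We call a shortest path to $\x_d$ in $\F^\I$ a \emph{route}.

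\subsection{Nominal Motion}

The nominal robot moves in $\F^*$ along straight \emph{legs} and maintains a set $\I$, initially empty. We call $P_0$ and the $P_i$ with $i\in\I$ \emph{known}. A leg ends at its target unless it would leave $\F^*$ earlier. In that case it ends at the last point before leaving, and it is \emph{stopped} by each $P_i$ that contains the points immediately beyond. Such a $P_i$ exists, because each $P_i$ meets a line in finitely many intervals.

If no known obstacle stops a stopped leg, one of the stopping obstacles is added to $\I$. We call this a \emph{discovery}; the sensor has already supplied the obstacle's shape. A leg along a route can be stopped only by a discovery. The total number of discoveries is denoted by $k\le N$.

\subsection{Camps and Gates}

Let $n=2$. Fix parameters $0<\delta\le1/20$ and $0<s\le\delta^2$, and let $m>0$ be a \emph{scale}, to be set by the planner.

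The robot follows a route in \emph{steps}. If at most $(\delta+\delta^2)m$ of the route remains, the step goes to $\x_d$. Otherwise it has length between $\delta m$ and $(\delta+\delta^2)m$ and ends at a point $\z$ that is not a corner of the route. A discovery cuts the step short.

Let $\tau$ be the largest integer power of $2$ not exceeding $sm/2$. Choose two points of the lattice $\tau\mathbb Z^2$ within distance $sm$ of $\z$, one strictly on each side of the line that carries the route at $\z$. They exist because an open half-disk of radius $sm$ contains an open disk of radius $sm/2>\tau/\sqrt2$.

\begin{definition}
To \emph{probe} at $\z$, the robot makes a leg toward each of the two lattice points in turn, returning to $\z$ after each, and gives up as soon as it makes a discovery. The segments traveled are \emph{spokes}; they may have length zero. If probing yields no discovery, $\z$ becomes a \emph{camp}, and the union of its two spokes is its \emph{gate} $G(\z)$.
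\end{definition}

Thus each spoke of a gate either reaches a lattice point or is stopped by a known obstacle.

\section{Online Planning Algorithm}\label{sec:planner}

\subsection{Description of the Algorithm}

Algorithm~\ref{alg} keeps a stack of camps on top of $\x_0$. The \emph{level} of an entry is its height in the stack, with $\x_0$ at level $0$. The \emph{trail} of an entry $\z$ is the concatenation of the steps that lead from $\x_0$ through the stack to $\z$, and $\ell(\z)$ is its length. A threshold $\beta(\z)$ decides when a camp is abandoned. All ties are broken by fixed rules.

\begin{algorithm}[ht]
\caption{Planner for the nominal robot.}\label{alg}
\begin{algorithmic}
\State $\I\gets\varnothing$; \ stack $\gets(\x_0)$
\Loop \Comment{one \emph{run}}
\State \textbf{if} the stack has no camps \textbf{then} $m\gets d_\I(\x_0,\x_d)$ \Comment{a new \emph{round} begins}
\State Compute a route from the top of the stack
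\Repeat
\State Make one step along the route; \textbf{halt} if $\x_d$ is reached
\State \textbf{if} there was no discovery \textbf{then} probe
\State \textbf{if} there was still no discovery \textbf{then} push the new camp
\Until{a discovery is made}
\State Retrace the path to the top of the stack
\While{the top is a camp $\z$ with $d_\I(\z,\x_d)>\beta(\z)$}
\State Pop $\z$ and retrace the step that led to it
\EndWhile
\EndLoop
\end{algorithmic}
\end{algorithm}

Given $\varepsilon\in(0,1]$, put
\begin{equation}\label{eq:par}
H:=\lceil20/\varepsilon\rceil,\qquad \delta:=1/H,\qquad \sigma:=2^{-H-4}\delta^2,\qquad \sigma_i:=8(2^i-1)\sigma .
\end{equation}
We use three tunings.
\begin{itemize}
\item[(a)] For any $n\ge2$: one step covers the whole route, so there are no probes or camps. This is the strategy of \cite{W}.
\item[(b)] For $n=2$: $s:=\delta^2$ and $\beta(\z):=m/2$.
\item[(c)] For $n=2$: $s:=\sigma$ and $\beta(\z):=(1+\sigma_i)m-\ell(\z)$ for a camp of level $i$.
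\end{itemize}
In (b) and (c) we write $A:=400/s^2$. This constant depends only on $\varepsilon$. It is $O(\varepsilon^{-4})$ in (b) and $2^{O(1/\varepsilon)}$ in (c).

\subsection{Counting Gates}

A long wasted excursion needs a corridor and something that blocks it. One deep U-shaped object could play both roles, but probing detects its sides early. Since each spoke of a gate ends on a known obstacle or a lattice point, the obstacle that later ends the run is different from both anchors of the gate. The following lemma turns this observation into a count.

\begin{definition}
Let $\z$ be a camp, created by a run that started from the stack entry $\z'$. The \emph{through path} $\Gamma(\z)$ is the trail of $\z'$ followed by the whole route of that run. The camp is \emph{clean} if the trail of $\z'$ misses $G(\z)$. If the run ends in a discovery, the \emph{branch} $Z(\z)$ is the union of $G(\z)$ and of everything the robot traverses between the creation of $\z$ and that discovery.
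\end{definition}

A through path joins $\x_0$ to $\x_d$ and avoids every obstacle known when its camp is created. A branch is a connected union of segments in $\F^*$.

\begin{lemma}\label{lem:count}
Let $\z_1,\dots,\z_K$ be clean camps, created in this order by distinct runs. Suppose that, for some $\lambda>0$, each was created at a scale in $[2\lambda/3,\lambda]$ and has $\ell(\z_j)\le3\lambda/2$. Suppose also that
\[
\Gamma(\z_j)\cap Z(\z_i)=\varnothing\qquad\text{whenever } i<j .
\]
If $k'$ discoveries precede the creation of $\z_K$, then $K\le k'/2+A$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:planner}.\end{proof}

\subsection{Length of the Nominal Path}

\begin{proposition}\label{prop:nominal}
Under Assumption~\ref{as:path}, each tuning of Algorithm~\ref{alg} reaches $\x_d$ after $k+1$ runs and finitely many legs. In tunings (b) and (c), a run has at most $H+2$ steps. In the respective tunings, the length $S$ of the nominal path satisfies:
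\begin{itemize}
\item[(a)] $S\le(2k+1)L$;
\item[(b)] $S\le\big((\tfrac32+\varepsilon)k+4A\big)L$;
\item[(c)] $S\le\big((1+\varepsilon)k+4A\big)L$, provided that $L\le(1+\sigma)D$.
\end{itemize}
\end{proposition}
\begin{proof}See Appendix~\ref{app:planner}.\end{proof}

\section{Hybrid Controller}\label{sec:control}

\subsection{Hybrid Systems Description}

A mode of the hybrid system $\mathsf H$ consists of the planner's state, its current leg, and one of two behaviors, \emph{transit} or \emph{detour}. Let the leg have target $\bb$ and unit direction $\e$; legs whose target is their starting point are skipped. A detour also stores a unit vector $\f\perp\e$. The vector fields are
\begin{equation}\label{eq:field}
\uu_{\rm transit}=u_{\max}\,\e,\qquad
\uu_{\rm detour}(\x)=u_{\max}\,\frac{(\nn\cdot\f)\,\e-(\nn\cdot\e)\,\f}{\sqrt{(\nn\cdot\e)^2+(\nn\cdot\f)^2}},
\end{equation}
where $\nn=\nn(\x)$ is the sensed normal of the unknown obstacle being passed. No map of the unknown obstacles is kept.

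The robot starts in transit. Resets leave $\x$ unchanged, and the guards, in order of priority, are as follows.
\begin{enumerate}
\item In transit, if $\x=\bb$ or the leg is stopped at $\x$, report this outcome to the planner and begin the next leg in transit. If the planner halts, set $\uu=\mathbf 0$ from then on.
\item In transit, if $\x\in\partial C_j$ and $\e\cdot\nn(\x)<0$, begin a detour, with $\f$ chosen as in Definition~\ref{def:kappa}.
\item In a detour, suppose that $\x$ lies on the line of the leg and $\e\cdot\nn(\x)>0$. If $(\bb-\x)\cdot\e\ge0$, resume transit. Otherwise, report that the leg reached its target and begin the next leg in a detour. Choose its $\f$ so that $\x$ lies in the half-plane bounded by the new leg's line and extending in direction $\f$.
\end{enumerate}

\subsection{Properties of the Hybrid Controller}

\subsubsection{Fully Actuated Robots}

\begin{theorem}\label{thm:main}
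Let Assumptions~\ref{as:sep} and~\ref{as:path} hold. For each tuning, $\mathsf H$ has a unique execution from $\x_0$, defined for all future time, with finitely many transitions and a Lipschitz field along the motion in each mode. The execution stays in $\F$, satisfies $\|\uu\|\le u_{\max}$, and reaches $\x_d$ in finite time. With $k\le N$ the number of discoveries, its length obeys the following bounds in the respective tunings.
\begin{itemize}
\item[(a)] For every $n\ge2$,
\[T\le\kappa\,(2k+1)\,L .\]
\item[(b)] For $n=2$,
\[T\le\kappa\Big(\big(\tfrac32+\varepsilon\big)k+4A\Big)L+\frac{900\,(k+1)}{\varepsilon}\,\Delta .\]
\item[(c)] For $n=2$, provided that $L\le(1+\sigma)D$ with $\sigma$ as in \eqref{eq:par},
\[T\le\kappa\big((1+\varepsilon)k+4A\big)L+\frac{900\,(k+1)}{\varepsilon}\,\Delta .\]
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{app:control}.\end{proof}

The coefficients do not depend on the shapes, sizes or vertex counts of the familiar obstacles, on the number of unknown obstacles, or on the sensor range. For example, if the unknown obstacles are planar and round in the sense of Lemma~\ref{lem:kappa}, part (a) gives $T\le(\pi+1)(2N+1)L$.

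\subsubsection{Differential Drive Robots}

Now let $n=2$, $\dot\x=v\,(\cos\psi,\sin\psi)$ and $\dot\psi=\omega$, with $|v|\le v_{\max}$ and $|\omega|\le\omega_{\max}$. We use the standard device of controlling a point ahead of the axle \cite{ACB}. Fix $0<h<\min(\eta,R)$, and put $\y:=\x+h(\cos\psi,\sin\psi)$ and $u_{\max}:=\min(v_{\max},h\,\omega_{\max})$. The robot first reverses by $h$. It then runs $\mathsf H$ for the point $\y$, with inputs
\begin{equation}\label{eq:drive}
v=\uu(\y)\cdot(\cos\psi,\sin\psi),\qquad \omega=h^{-1}\,\uu(\y)\cdot(-\sin\psi,\cos\psi).
\end{equation}
When the planner halts, the robot drives forward by $h$ and stops.

\begin{theorem}\label{thm:drive}
Let Assumptions~\ref{as:sep} and~\ref{as:path} hold with $n=2$ and $\eta>0$. From $\x_0$ and every initial heading, the differential drive robot respects its input limits, keeps physical clearance at least $\eta-h>0$, and reaches $\x_d$ in finite time. Bounds (a)--(c) of Theorem~\ref{thm:main} hold under the same conditions, with $2h$ added.
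\end{theorem}
\begin{proof}See Appendix~\ref{app:control}.\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section a controller may have unlimited memory and may know the family from which the environment is drawn. If it fails to arrive, we set $T=\infty$.

\begin{theorem}\label{thm:lower}
Fix $n\ge2$, $N\ge1$, $\rho>0$, $R>0$ and $\theta>0$. There is a finite family of environments with the following properties. Each has no unknown obstacles, has at most $N$ familiar obstacles arising from pairwise disjoint objects, and satisfies $L\le(1+\theta)D$. Moreover:
\begin{itemize}
\item[(i)] If $n=2$, every deterministic controller has $T\ge(N-\theta)L$ in some member of the family, and every randomized controller has $\mathbb E\,T\ge(N/2-\theta)L$ in some member. A catalogue of two rectangles suffices.
\item[(ii)] If $n\ge3$, every controller, even a randomized one, has $\mathbb E\,T\ge(2N-1-\theta)L$ in some member.
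\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

Let $c_n(N)$ be the infimum, over deterministic controllers, of the supremum of $T/L$ over all catalogues and all environments in $\R^n$ with at most $N$ familiar obstacles and no unknown ones. Theorems~\ref{thm:main} and~\ref{thm:lower} give the following.

\begin{corollary}
As $N\to\infty$, we have $N\le c_2(N)\le(\frac32+o(1))N$. For $n\ge3$ and all $N\geq1$, we have $2N-1\le c_n(N)\le2N+1$. If only environments with $L\le(1+\sigma)D$ are admitted, where $\sigma$ is given by \eqref{eq:par}, the planar value lies between $N$ and $(1+\varepsilon)N+O_\varepsilon(1)$, and the bounds for $n\ge3$ are unchanged.
\end{corollary}

Recognition is essential for these upper bounds. In the planar family of Theorem~\ref{thm:lower}, the union of the obstacles has at most two components. A range sensor cannot tell whether each component is one object or many. Without recognition, two non-convex obstacles therefore force an arbitrarily large ratio.

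\section{Conclusion and Future Work}\label{sec:conclusion}

\subsection{Conclusion}

The idealized semantic sensor of \cite{V} supports finite-time arrival from every start connected to the goal, with a bound on path length. In the absence of unknown obstacles, the best worst-case ratio is linear in the number of familiar objects. Each object costs two shortest path lengths in three or more dimensions. In the plane it asymptotically costs between one and three halves, and the cost tends to one for nearly straight shortest paths.

\subsection{Future Work}

The exact planar constant remains open, as does the best dependence on the unknown obstacles. Our lower bounds use objects whose size grows with $N$, so they do not exclude better ratios for one fixed catalogue. Our results concern travel only: computing exact routes is NP-hard in three dimensions \cite{CR}. We have not analyzed errors in localization or recognition, and such an analysis should precede a physical implementation.

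\begin{thebibliography}{99}

\bibitem{V} V. Vasilopoulos, G. Pavlakos, K. Schmeckpeper, K. Daniilidis, D. E. Koditschek. Reactive navigation in partially familiar planar environments using semantic perceptual feedback. arXiv:2002.08946 (2020).

\bibitem{V2} V. Vasilopoulos, G. Pavlakos, S. L. Bowman, J. D. Caporale, K. Daniilidis, G. J. Pappas, D. E. Koditschek. Technical report: Reactive semantic planning in unexplored semantic environments using deep perceptual feedback. arXiv:2002.12349 (2020).

\bibitem{AK} O. Arslan, D. E. Koditschek. Sensor-based reactive navigation in unknown convex sphere worlds. \emph{Int. J. Robotics Research} 38 (2019).

\bibitem{S1} M. Sawant, I. Polushin, A. Tayebi. Hybrid feedback control design for non-convex obstacle avoidance. arXiv:2304.10598 (2023).

\bibitem{S2} M. Sawant, I. Polushin, A. Tayebi. $N$-dimensional convex obstacle avoidance using hybrid feedback control. arXiv:2403.11279 (2024).

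\bibitem{LS} V. J. Lumelsky, A. A. Stepanov. Path-planning strategies for a point mobile automaton moving amidst unknown obstacles of arbitrary shape. \emph{Algorithmica} 2 (1987).

\bibitem{GR} Y. Gabriely, E. Rimon. CBUG: A quadratically competitive mobile robot navigation algorithm. \emph{IEEE Trans. Robotics} 24 (2008).

\bibitem{PY} C. H. Papadimitriou, M. Yannakakis. Shortest paths without a map. \emph{Theoretical Computer Science} 84 (1991).

\bibitem{BRS} A. Blum, P. Raghavan, B. Schieber. Navigating in unfamiliar geometric terrain. \emph{SIAM J. Computing} 26 (1997).

\bibitem{KP} B. Kalyanasundaram, K. Pruhs. A competitive analysis of algorithms for searching unknown scenes. \emph{Computational Geometry} 3 (1993).

\bibitem{W} S. Westphal. A note on the $k$-Canadian Traveller Problem. \emph{Information Processing Letters} 106 (2008).

\bibitem{BS} P. Berg\'e, L. Sala\"un. The influence of maximum $(s,t)$-cuts on the competitiveness of deterministic strategies for the Canadian Traveller Problem. \emph{Theoretical Computer Science} 941 (2023).

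\bibitem{B} L. Beaudou, P. Berg\'e, V. Chernyshev, A. Dailly, Y. Gerard, A. Lagoutte, V. Limouzy, L. Pastor. The Canadian Traveller Problem on outerplanar graphs. \emph{Proc. MFCS} (2024); arXiv:2403.01872.

\bibitem{G} P. Berg\'e, V. Chernyshev, M. Marin, A. Pyrko, L. Sala\"un. Tight asymptotic competitive ratio for the Canadian Traveller Problem on unit-weighted grids. arXiv:2610.13712 (2026).

\bibitem{ACB} B. d'Andr\'ea-Novel, G. Campion, G. Bastin. Control of nonholonomic wheeled mobile robots by state feedback linearization. \emph{Int. J. Robotics Research} 14 (1995).

\bibitem{CR} J. Canny, J. Reif. New lower bound techniques for robot motion planning problems. \emph{Proc. FOCS} (1987).

\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proofs of Results in Section~\ref{sec:problem}}\label{app:problem}

We use two classical facts about planar convex sets: perimeter is monotone under inclusion, and it is at most $\pi$ times the diameter.

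\begin{proof}[Proof of Lemma~\ref{lem:kappa}]
The arc in Definition~\ref{def:kappa} has length at most $\pi\diam C$. This proves the first bound when $\|\p-\q\|\ge\rho/2$. Otherwise $\|\nn(\p)-\nn(\q)\|<1/2$, so $\nn(\p)\cdot\nn(\q)>0$. Write the outward normal of the planar section as $\e\cos\phi+\f\sin\phi$. Along the arc, $\phi$ decreases from some $\phi_\p\in(\pi/2,\pi]$ to some $\phi_\q\in(-\pi/2,\pi/2)$. Since $\nn(\p)$ is parallel to the plane, $\cos(\phi_\p-\phi_\q)>0$, and hence $\phi_\p-\phi_\q<\pi/2$. All tangents to the arc are then within $\pi/4$ of one direction, so its length is at most $\sqrt2\,\|\p-\q\|$. This suffices because $\diam C\ge2\rho$.

For a ball, the plane contains the center, which is not in the open half-plane. The arc is thus at most half of a great circle. The ratio is at most $\pi/2$, with equality for a diameter.

For the last claim, take $\y$ on the ray beyond $\q$. The arc leaves $\p$ in a direction having nonnegative inner product with $\e$. If the product is positive, the distance to $\y$ initially decreases. If it is zero, $\p$ is a critical point other than the minimum, so it is the maximum, and the distance again decreases. In both cases the distance keeps decreasing along $\partial C$ until the point nearest to $\y$. As $\y\to\q$, that point tends to $\q$. Hence the arc lies in the disk of radius $\|\p-\q\|$ about $\q$. The arc and its chord then bound a convex subset of a half-disk of perimeter $(\pi+2)\|\p-\q\|$. Subtracting the chord gives the claim.
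\end{proof}

\subsection{Proofs of Results in Section~\ref{sec:planner}}\label{app:planner}

We first note that
\begin{equation}\label{eq:once}
\text{the route on which a camp $\z$ is created meets $G(\z)$ only at $\z$.}
\end{equation}
Indeed, suppose that it met a spoke at another point $\y$. The spoke lies in $\F^*\subseteq\F^\I$ and the route is a shortest path, so the route would coincide with the spoke between $\y$ and $\z$. But the spoke is transverse to the route at $\z$.

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Let $\Lambda$ be the set of lattice targets of the $K$ gates. Each lies within $3\lambda/2+s\lambda\le2\lambda$ of $\x_0$. The lattices used are nested, and each has spacing greater than $sm/4\ge s\lambda/6$. Therefore
\[
|\Lambda|\le(24/s+1)^2\le625/s^2 .
\]

Consider the graph whose nodes are the points of $\Lambda$, the set $P_0$, and the $k'$ obstacles discovered before $\z_K$ is created. Let $j<K$. To each spoke of $G(\z_j)$ assign its lattice target if it reached that target, and otherwise a known obstacle that stopped it. Call these two nodes $a_j$ and $b_j$. Let $O_j$ be the obstacle discovered at the end of the run that created $\z_j$. For $j=1,\dots,K-1$ in turn, add the edge $a_jb_j$ and then the edge $a_jO_j$. We show that no edge is a loop or closes a cycle.

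The obstacle $O_j$ is not known when $\z_j$ is created, whereas every obstacle on an earlier edge, including $a_jb_j$, is known by then. So $O_j$ is isolated until $a_jO_j$ is added, and that edge is neither a loop nor part of a cycle when added.

To treat the edge $a_jb_j$, we realize the edges in the plane. For $i<K$, form $Z_i^+$ from $Z(\z_i)$ by prolonging each stopped spoke of $G(\z_i)$ slightly into its assigned obstacle, and the last leg slightly into $O_i$. This set is polygonally connected and meets $a_i$, $b_i$ and $O_i$. The prolongations lie in obstacles that are known when any later camp of the list is created. Hence $\Gamma(\z_l)$ misses $Z_i^+$ for all $l>i$.

Suppose that $a_j$ and $b_j$ are equal or are joined by earlier edges. Obstacles are open and connected, hence polygonally connected. So the two tips of the prolonged gate at $\z_j$ are joined by a polygonal path within the union of the sets $Z_i^+$, $i<j$, and of the obstacles known when $\z_j$ is created. This path misses both $\Gamma(\z_j)$ and $\Gamma(\z_K)$. Together with the prolonged gate it forms a closed polygonal curve $\Omega$.

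The path $\Gamma(\z_K)$ also misses $Z_j^+$, so it misses $\Omega$. Thus $\Omega$ has the same winding number about $\x_0$ and $\x_d$. On the other hand, by \eqref{eq:once} and cleanness, $\Gamma(\z_j)$ meets $\Omega$ only at $\z_j$, and each of the two curves passes through that point once. There $\Gamma(\z_j)$ is straight, and the two prolonged spokes leave on opposite sides of it. The winding numbers about $\x_0$ and $\x_d$ therefore differ by one, a contradiction.

The graph is thus a forest with $2(K-1)$ edges and $k'+1+|\Lambda|$ nodes. Hence
\[
K\le\frac{k'+|\Lambda|}{2}+1\le\frac{k'}2+A .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nominal}]
The nominal robot stays in the component of $\F^*$ that contains $\x_0$ and $\x_d$, so routes always exist. Every run has finitely many legs and ends with a discovery or at the goal. There are therefore exactly $k+1$ runs. The scales are nondecreasing in time and lie in $[D,L]$.

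\medskip\noindent\emph{Tuning (a).} Each of the first $k$ runs costs at most $2L$, including the return, and the last costs at most $L$.

\medskip
For the other tunings, call the total length of the steps of a run its \emph{advance}, and let $E$ be the sum of all advances. Each step is retraced at most once. Each probe costs at most $4sm\le4\delta\cdot\delta m$ and follows a step of length at least $\delta m$. Hence
\begin{equation}\label{eq:SE}
S\le(1+2\delta)\,2E .
\end{equation}

\noindent\emph{Tuning (b).} The route of the first run of a round has length $m$. Every other route has length at most $m/2$, because its starting camp was not popped. In particular, a run has at most $H+2$ steps.

Call a round \emph{deep} if it is not the last round and its first run has advance $\alpha\ge(\frac12+6\delta)m$. For a deep round put
\[
m^+:=\alpha+(\tfrac12-6\delta)m\in[m,\tfrac32m],
\]
and let $\z$ be the last camp created by its first run. Then $\ell(\z)\ge\alpha-2\delta m$. Every point of $Z(\z)$ is joined to $\z$ in $\F^*$ by a path of length at most $(\delta+\delta^2+s)m\le2\delta m$. The camp is clean by \eqref{eq:once}, since its run started from $\x_0$ at level $0$.

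The camp $\z$ is popped before the round ends. For every later set $\J$ of discoveries we therefore have $d_\J(\z,\x_d)>m/2$. We also have $d_\J(\x_0,\z)\ge\ell(\z)$, because the trail of $\z$ was a shortest path in a mapped space containing $\F^\J$. So every path from $\x_0$ to $\x_d$ in $\F^\J$ that meets $Z(\z)$ has length greater than
\begin{equation}\label{eq:closed}
\ell(\z)+m/2-4\delta m\ \ge\ m^+ .
\end{equation}

For $\lambda>0$, let $K(\lambda)$ be the number of deep rounds with $m\le\lambda\le m^+$. Their scales lie in $[2\lambda/3,\lambda]$. The through path of each chosen camp has length $m\le\lambda$, so by \eqref{eq:closed} it misses the branches of the earlier chosen camps in this collection. Let $m_j$ be the scale at the $j$-th discovery. Lemma~\ref{lem:count} gives
\[
K(\lambda)\le\tfrac12\,\#\{j:m_j\le\lambda\}+A .
\]
An interval $[m,m^+]$ that extends past $L$ contains $L$, and it extends past $L$ by at most $L/2$. Consequently
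\begin{equation}\label{eq:int}
\sum_{\rm deep}(m^+-m)\le\int_0^LK(\lambda)\,d\lambda+\frac L2K(L)\le\frac12\sum_{j=1}^k(L-m_j)+\frac{kL}4+\frac{3AL}2 .
\end{equation}

We now add up the advances. The first run of a deep round has $2\alpha=(1+12\delta)m+2(m^+-m)$. Every other run outside the last round has $2\alpha\le(1+12\delta)m$. Each of these runs ends in one discovery. If the last round has $t$ discoveries, it has $t+1$ runs, and twice their total advance is at most $2m+tm$. Using \eqref{eq:int},
\[
2E\le(1+12\delta)\sum_{j=1}^km_j+2\sum_{\rm deep}(m^+-m)+2L\le\Big(\big(\tfrac32+12\delta\big)k+3A+2\Big)L .
\]
Since $\delta\le\varepsilon/20$, we have $(1+2\delta)(\frac32+12\delta)\le\frac32+\varepsilon$ and $(1+2\delta)(3A+2)\le4A$. The bound follows from \eqref{eq:SE}.

\medskip\noindent\emph{Tuning (c).} From \eqref{eq:par} we have $\sigma_0=0$, $\sigma_i=2\sigma_{i-1}+8\sigma$ and $\sigma_H<\delta$. If a run starts at level $j$, its starting trail and its route have total length at most $(1+\sigma_j)m$, by the popping rule. The first camp of level $H+1$ would thus satisfy $(H+1)\delta m\le\ell(\z)\le(1+\sigma_H)m$, which is impossible. So all levels are at most $H$, every route is shorter than $(1+\delta)m$, and a run has at most $H+2$ steps. This holds in every environment.

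Now assume $L\le(1+\sigma)D$. Then every spoke has length at most $2\sigma D$. Fix a level $i$ with $1\le i\le H$, and put $w:=(\sigma_{i-1}+2\sigma)D$. A camp $\z$ of level $i$ is created by a run that starts at level at most $i-1$. Hence $\Gamma(\z)$ has length at most $(1+\sigma_{i-1})(1+\sigma)D\le D+w$. The point $\y'$ at arc length $t$ along $\Gamma(\z)$ is within $D+w-t$ of $\x_d$, so
\begin{equation}\label{eq:far}
\|\y'-\x_0\|\ge t-w .
\end{equation}

By \eqref{eq:far}, $G(\z)$ has distance at least $\ell(\z)-w-2\sigma D$ from $\x_0$. The starting trail of the run lies within $\ell(\z)-\delta D$ of $\x_0$. Since $w+2\sigma D\le\sigma_iD<\delta D$, the camp is clean.

Suppose that $\z$ has been popped, and let $\J$ be any later set of discoveries. Then $d_\J(\z,\x_d)>(1+\sigma_i)D-\ell(\z)$. Every $\y\in Z(\z)$ equals, or lies on a spoke from, a point $\y'$ that the robot reached at some arc length $t\ge\ell(\z)$ along $\Gamma(\z)$. Thus $d_\J(\z,\y)\le t-\ell(\z)+2\sigma D$. Together with \eqref{eq:far}, this gives
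\[
\|\y-\x_0\|+d_\J(\y,\x_d)>(t-w-2\sigma D)+\big((1+\sigma_i)D-t-2\sigma D\big)=D+w .
\]
So the through path of every later camp of level $i$ misses $Z(\z)$.

Each camp of level $i$ is popped before the next one is created, so these camps belong to distinct runs. Lemma~\ref{lem:count} with $\lambda=L$ shows that there are at most $k/2+A$ of them. Every step either creates a camp or is the last of its run, and has length at most $\delta(1+\delta)L$. Summing over the $H=1/\delta$ levels and using \eqref{eq:SE},
\[
S\le(1+2\delta)(1+\delta)\big(k+2A+2\delta(k+1)\big)L\le\big((1+\varepsilon)k+4A\big)L .\qedhere
\]
\end{proof}

\subsection{Proofs of Results in Section~\ref{sec:control}}\label{app:control}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{A single detour.} Consider a leg whose line meets an unknown obstacle $C$, and let $\Sigma$ be the plane through that line parallel to $\f$. Pick $\mathbf o\in C\cap\Sigma$. On the closed curve $\partial C\cap\Sigma$ we have $\nn(\x)\cdot(\x-\mathbf o)>0$, so the denominator in \eqref{eq:field} is bounded away from zero. Extend $\nn$ as the gradient of the distance to the undilated convex set. The detour field is then Lipschitz near the curve, parallel to $\Sigma$ and orthogonal to $\nn$. It therefore moves the robot along the curve at speed $u_{\max}$.

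Where the line enters $C$, we have $\e\cdot\nn<0$, so the field points into the half-plane on the side of $\f$. From any point of the arc in that half-plane, the robot thus follows the arc to the point where the line leaves $C$. Guard 3 fires there and not before.

\medskip\noindent\emph{Following the plan.} We claim that each leg begins in one of two situations. Either the physical and nominal positions agree, lie in $\F$, and the robot is in transit; or the nominal position lies in some $C_j$ and the robot is in a detour on $\partial C_j$. This holds at $\x_0$.

In transit the robot moves along the leg, and guard 1 or 2 fires before it could leave $\F$ or pass the target. By Assumption~\ref{as:sep}, $\overline{C_j}$ lies in the interior of $\F^*$ and $\partial C_j\subseteq\F$. So detours are safe, and no nominal leg is stopped within $\overline{C_j}$. At the end of a detour, either the exit point belongs to the leg and the robot rejoins the leg there, or the target lies in $C_j$. These are the two cases of guard 3. The claim follows by induction, and the planner receives exactly the outcomes of the nominal motion.

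By convexity, a leg causes at most one detour per unknown obstacle. By Proposition~\ref{prop:nominal} there are finitely many legs. So there are finitely many transitions, each determined uniquely and reached in finite time. Since $\x_d\in\F$, the physical robot is at $\x_d$ when the planner halts.

\medskip\noindent\emph{Length.} If a leg meets $C_j$ and has no endpoint in $C_j$, its detour replaces a chord by the arc of Definition~\ref{def:kappa}, which is at most $\kappa$ times as long. Any other detour has length at most $\pi\Delta$. Hence $T\le\kappa S+\pi\Delta Y$, where $Y$ counts, with multiplicity, the endpoints of legs that lie in unknown obstacles.

The points $\x_0$ and $\x_d$, the corners of routes, and the points where legs are stopped all lie outside the unknown obstacles. So $Y=0$ in tuning (a). In the other tunings only ends of steps and lattice targets can contribute. A step contributes at most two endpoints, its retracing two more, and the four legs of its probe eight. Therefore $Y\le12(H+2)(k+1)$. Since $H+2\le23/\varepsilon$, we get $\pi Y\le900(k+1)/\varepsilon$. Proposition~\ref{prop:nominal} now gives (a)--(c).
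\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:drive}]
After the initial reversal, $\y=\x_0$. Under \eqref{eq:drive},
\[
\dot\y=v(\cos\psi,\sin\psi)+h\omega(-\sin\psi,\cos\psi)=\uu(\y),
\]
so $\y$ follows the execution of Theorem~\ref{thm:main}. The sensor covers a neighborhood of $\y$ because $h<R$. We have $|v|\le\|\uu\|\le v_{\max}$ and $|\omega|\le\|\uu\|/h\le\omega_{\max}$, and in this phase the center travels no farther than $\y$ does. The final move brings the center to $\x_d$. The two straight moves add $2h$ to the length. At all times the center is within $h$ of a point of $\F$, which gives the clearance.
\end{proof}

\subsection{Proofs of Results in Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The construction starts from the parallel paths of \cite{W}. Rescale so that $\rho,R\le1/100$. For an integer $B\ge1$, divide $Q:=(0,B)^{n-1}$ into unit cells. For each cell $c$, let $U_c$ be the concentric closed cube of side $1/4$. For a large $X$, put
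\[
\F_e:=[-1,X+3]\times\operatorname{conv}\Big(\bigcup_cU_c\Big),\qquad W:=(0,X)\times\Big(Q\setminus\bigcup_cU_c\Big).
\]
Thus $W$ is a block pierced by one tunnel per cell. Let $\x_0$ and $\x_d$ be the points with first coordinates $-1$ and $X+3$ on the axis of one fixed tunnel, so that $D=X+4$.

The \emph{plate} over a set of cells is the product of $(X-\rho,X+1)$ with the open $\rho/2$-neighborhood of their union in the maximum norm. We will cover every cell except one, $c^*$, by plates over disjoint sets of cells. Eroding $W$ and the plates by $\rho$ in the maximum norm gives pairwise disjoint physical objects, of which they are conservative dilations. The tunnel of $c^*$ is open, so $L\le D+2B\sqrt n$.

Say that the robot \emph{inspects} a tunnel when it first reaches first coordinate $X-1$ inside it. To reach the goal it must inspect $c^*$. Until then, the only plates it can have sensed are those covering inspected tunnels. We may reveal the covering plate at each inspection, since this only helps the controller. Between inspections of different tunnels the robot must return to first coordinate at most $0$. So if $f$ inspections precede that of $c^*$, then
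\begin{equation}\label{eq:f}
T\ge(2f+1)(X-1).
\end{equation}
For fixed $B$, both $L/D$ and $(X-1)/L$ tend to $1$ as $X\to\infty$, uniformly in $c^*$. It remains to bound $f$, which we take to be infinite if $c^*$ is never inspected.

\medskip\noindent(i) Take $B:=\lfloor N/2\rfloor+1$. In the plane, $B-1$ components of $W$ meet $\F_e$, and they are congruent rectangles. Use these as obstacles, and give each cell other than $c^*$ its own plate. There are $2B-2\le N$ obstacles, of two shapes. The order in which a deterministic controller inspects tunnels does not depend on $c^*$ until $c^*$ is inspected. Hence some choice of $c^*$ gives $f\ge B-1$, so that $2f+1\ge N$. A uniformly random $c^*$ gives $\mathbb E(2f+1)\ge B>N/2$ for every deterministic controller, and by averaging for every randomized one.

\medskip\noindent(ii) For $n\ge3$ the block $W$ is connected and counts as one obstacle. Take $B:=b^{N-1}$ with $b$ a large integer, and put $Q_0:=Q$. For $1\le i\le N-1$, divide $Q_{i-1}$ into $b^{n-1}$ congruent cubes and choose $Q_i$ among them uniformly and independently. Let $c^*:=Q_{N-1}$, and let plate $i$ cover the cells of $Q_{i-1}\setminus Q_i$. Each plate is connected because $n-1\ge2$. There are $N$ obstacles in all.

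Suppose that exactly plates $1,\dots,i$ have been revealed, where $0\le i<N-1$, and that no cell of $Q_i$ has been inspected. The observations so far depend only on $Q_1,\dots,Q_i$ and on the controller's random choices. Inspections outside $Q_i$ reveal nothing new. So the first cell that the robot inspects in $Q_i$ is chosen independently of which subcube is $Q_{i+1}$. With probability at least $1-1/b$ this cell lies outside $Q_{i+1}$. That inspection then reveals exactly plate $i+1$, and the same situation recurs with $i+1$ in place of $i$.

Hence $f\ge N-1$ with probability at least $(1-1/b)^{N-1}$. By \eqref{eq:f}, some member of the family has
\[
\mathbb E\,T\ge(1-1/b)^{N-1}(2N-1)(X-1).
\]
Taking first $b$ and then $X$ sufficiently large completes the proof.
\end{proof}

\end{document}
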